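# Exact Condition Numbers for Prototype Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many points a near-optimal prototype clustering can misclassify. The benchmark clusters have radius at most $D$, anchors at least $\Delta$ apart, and sizes within a factor $\rho$ of one another. Li and Cao bounded the error under the hypothesis that the candidate prototypes are already close to the anchors, with an additive term for their displacement. We remove both the hypothesis and the term. In general metric spaces we obtain an explicit error curve, valid for every admissible loss and every positive margin, and best possible for every convex loss. In Euclidean space, with fitted anchors and $\Delta\ge15D$, the worst-case ratio of misclassification rate to optimality gap is exactly
$$\frac{(1+\rho/2)\,g(D)}{g(\Delta/\sqrt2-D)-(1+\rho)\,g(D)},$$
and it is infinite when the denominator is not positive. This holds for a class of losses $g$ that includes $k$-means, $k$-median and Huber clustering. All bounds are deterministic, and the worst case is taken over the sample size, the number of clusters and the dimension.

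## 1. Introduction

### 1.1 Objective accuracy, label accuracy and prototype displacement

A clustering algorithm is steered by an objective value, but its user keeps the partition. Li and Cao [11] asked when the first controls the second. They consider benchmark clusters of radius $D$ whose anchors are $\Delta$ apart, with margin $\gamma=\Delta-2D>0$. For a candidate with objective at most $(1+\delta)\mathsf{OPT}_n$, their main theorem [11, Theorem 3.4] bounds the misclassification rate by
$$
p\le\frac{(\delta+\delta_{\rm approx})\,\mathsf{OPT}_n/n+L_g\,\eta}{\Delta_g(\gamma-\eta;D)},\qquad\text{provided }\eta<\gamma. \tag{1}
$$
Here $\delta_{\rm approx}$ is the optimality gap of the benchmark, $L_g$ is a Lipschitz constant of the loss $g$ on $[0,D+\Delta]$, and $\Delta_g(t;D)=\inf_{0\le r\le D}\{g(r+t)-g(r)\}$. The *displacement* $\eta$ is the largest distance between a candidate prototype and its matched anchor. They propose $\kappa=g(D)/\Delta_g(\gamma;D)$ as the condition number of the instance.

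The displacement limits what (1) can say. The bound is below one only when $\eta<\gamma/2$ (Section 3.4). In that range, nearest-prototype assignment makes no errors at all [11, Lemma B.2]. So (1) gives no information about a nearest-prototype partition that contains an error. For $k$-means, the estimate of $\eta$ in [11, Proposition 5.4] assumes that the prototypes lie near the anchors, and it makes the last term of (1) of order $\sqrt{\delta+\delta_{\rm approx}}$.

We ask for the best bound that uses only the benchmark geometry and the objective value.

### 1.2 Our contribution: Exact bounds without displacement

The answer depends on one further parameter, the ratio $\rho$ of the largest to the smallest cluster size.

*1. The exact error curve in metric spaces.* Theorem 3.2 gives $p\le\Psi(\delta g(D))$ for an explicit concave function $\Psi$, with no assumption on the candidate prototypes. For every convex loss, $\Psi$ is exactly the worst-case error as a function of the excess loss. For convex losses that are positive away from zero, the best constant in $p\le\text{const}\cdot\delta$ is $g(D)/\lambda_{\rm M}$, where
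$$
\lambda_{\rm M}=\min\left\{g(\Delta/2-D)-g(3D),\ \frac{g(\Delta/2-D)-(1+\rho)g(D)}{1+\rho/2}\right\}. \tag{2}
$$
No finite constant exists when $\lambda_{\rm M}\le0$.

*2. The exact Euclidean condition number.* For convex losses between linear and quadratic, fitted anchors and $\Delta\ge15D$, Theorem 4.5 identifies the best constant as $g(D)/\lambda_{\rm E}$, where
$$
\lambda_{\rm E}=\frac{g(\Delta/\sqrt2-D)-(1+\rho)g(D)}{1+\rho/2}. \tag{3}
$$
The resulting bound is sharp at every error level up to $1/2$. The extremal clusters lie on the edges of a high-dimensional cube.

*3. Overlap and certificates.* Section 6 extends the linear bound to data with no global margin. It also gives a certificate computed from the output of an algorithm.

### 1.3 Related work

The closest work is [11], whose framework we adopt. Section 3.4 shows how to recover and sharpen (1) when $\eta$ is known.

A first group of papers relates near-optimality to closeness of partitions. Balcan, Blum and Gupta [2] take this implication as an assumption, called approximation stability. Ostrovsky et al. [16] derive it for $k$-means from a large drop between the optimal costs with $k-1$ and $k$ clusters. Their bound, like the widely used Lemma 5.3 of Lei and Rinaldo [9], does not vanish with $\delta$. Levrard [10, Corollary 3] obtains a square-root bound for small excess distortion, under a margin condition that allows mass near the boundaries. Meilă [13, 14] computes instance-specific bounds from spectral and convex relaxations. These results use different hypotheses from ours and do not identify the worst-case error for a given geometry.

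A second group certifies that a given partition is optimal. Examples are the gap conditions of Kłopotek [8], the proximity condition of Li et al. [12], and the dual certificates of [1, 5, 15]. Our question concerns all near-optimal solutions and the rate at which their errors grow.

The proofs borrow several devices. Giving each prototype a common price is the Lagrangian idea of Jain and Vazirani [7], also used in [1, 5, 15]. Mapping the centers of one solution to their nearest centers in another is standard in local search [6]. The convex-hull description of $\Psi$ parallels the calibration transform of Bartlett, Jordan and McAuliffe [3]. Splitting a heavy cluster is the failure mechanism in [8, 11]. The function $\varphi$ of Section 4 is the density that Blichfeldt [4] introduced to bound sphere packings. We use it both to divide the price of a prototype among clusters and to match labels.

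### 1.4 Organization

Section 2 fixes the setting. Sections 3 and 4 prove the metric and Euclidean bounds. Section 5 evaluates them for common losses, Section 6 gives extensions, and Section 7 describes what remains open. Appendix A contains the extremal constructions.

## 2. Framework and geometric setup

### 2.1 Losses

The data $x_1,\dots,x_n$ lie in a metric space $(\mathcal X,d)$, and prototypes are chosen from $\Theta\subseteq\mathcal X$. A partition $\mathcal C$ of $[n]$ into $k$ possibly empty parts, with prototypes $\theta\in\Theta^k$, has cost
$$\mathcal L_n(\mathcal C,\theta)=\sum_{j=1}^k\sum_{i\in C_j}g(d(x_i,\theta_j)).$$
The infimum of this cost is $\mathsf{OPT}_n$. As in [11], the loss $g$ is *admissible*: it is continuous and nondecreasing, with $g(0)=0$. We write $t_+=\max\{t,0\}$.

### 2.2 Benchmark geometry

Fix $D>0$, $\Delta>2D$ and $\rho\ge1$, and put $\gamma=\Delta-2D$.

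**Definition 2.1.** A *$(D,\Delta,\rho)$-benchmark* is a partition into nonempty sets $C_1^*,\dots,C_k^*$, of sizes $n_j$, together with anchors $\theta_j^*\in\Theta$ such that
$$
d(x_i,\theta_j^*)\le D\ \ (i\in C_j^*),\qquad d(\theta_j^*,\theta_l^*)\ge\Delta\ \ (j\ne l),\qquad \max_j n_j\le\rho\,n_{\min},
$$
where $n_{\min}=\min_jn_j$. Let
$$\Phi_j=\inf_{\theta\in\Theta}\sum_{i\in C_j^*}g(d(x_i,\theta)).$$
The anchors are *fitted* if each $\theta_j^*$ attains $\Phi_j$.

For $k$-means the fitted anchors are the cluster means. Anchors are always fitted when $\delta_{\rm approx}=0$.

### 2.3 Excess loss and misclassification

Let $(\hat{\mathcal C},\hat\theta)$ be any candidate, with labels $\hat c(i)$. Its misclassification rate is
$$p=1-\frac1n\max_\sigma\sum_j|C_j^*\cap\hat C_{\sigma(j)}|,$$
where $\sigma$ ranges over the permutations of $[k]$. Its *excess loss* is
$$
\mathcal E=\mathcal L_n(\hat{\mathcal C},\hat\theta)-\sum_j\Phi_j=\sum_jn_jX_j,\qquad 
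X_j=\frac1{n_j}\Big(\sum_{i\in C_j^*}g(d(x_i,\hat\theta_{\hat c(i)}))-\Phi_j\Big).
$$
The candidate has *gap* $\delta\ge0$ if its cost is at most $(1+\delta)\mathsf{OPT}_n$. Since $\mathsf{OPT}_n\le\sum_j\Phi_j\le ng(D)$, this implies
$$
\mathcal E\le\delta\,\mathsf{OPT}_n\le n\,\delta\,g(D). \tag{4}
$$

## 3. Main stability results

### 3.1 The error curve

Write $u=g(D)$ and $G=g(\gamma/2)$. For $f\in[0,1]$ let
$$
\chi(f)=\max_{0\le r\le D}\min\{u-(1-f)g(r),\ f\,g(2D+r)\}.
$$
This function is continuous, with $fu\le\chi(f)\le fg(3D)$ and $\chi(1)=u$. Define the following points in the plane of (error, excess loss):
$$
T_f=\big(f,\ fG-\chi(f)\big),\qquad 
S_N=\left(1-\frac{\rho}{N(\rho+N-1)},\ \frac{(N-1)G}{\rho+N-1}-u\right),\quad N=2,3,\dots
$$
The point $T_f$ describes a cluster that gives away a fraction $f$ of its points and moves its prototype to suit the rest. The point $S_N$ describes a large cluster that is split into $N$ parts, using prototypes taken from $N-1$ small clusters.

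Let $K$ be the closed convex hull of all these points. It is compact and contains $T_0=(0,0)$. The *error curve* is
$$
\Psi(\varepsilon)=\max\{p':(p',e)\in K,\ e\le\varepsilon\},\qquad\varepsilon\ge0.
$$
For $\lambda\ge0$ we also put $b(\lambda)=\max_{(p',e)\in K}(\lambda p'-e)$.

### 3.2 General stability inequality

A cluster can gain by holding extra prototypes, but other clusters must then go without. The next lemma sets a price at which these effects cancel.

**Lemma 3.1 (Pricing the prototypes).** *Every candidate satisfies $\mathcal E/n\ge\lambda p-b(\lambda)$ for all $\lambda\ge0$.*

*Proof.* Let each candidate prototype be *owned* by its nearest anchor, with ties broken arbitrarily. If anchor $j$ owns $N_j$ prototypes, then $\sum_jN_j=k$.

Let $f_j$ be the fraction of $C_j^*$ assigned to prototypes that $j$ does not own. Such a prototype is at least $\Delta/2$ from $\theta_j^*$, so each of these points has loss at least $G$.

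When $N_j\ge1$, match $j$ with the owned prototype that receives the most points of $C_j^*$. Extend this matching to a permutation. Then $np\le\sum_jn_jp_j$, where $p_j=1$ if $N_j=0$ and $p_j=1-(1-f_j)/N_j$ otherwise.

Write $b=b(\lambda)$ and $\mu=G-u-\lambda+b$. Since $T_1=(1,G-u)\in K$, we have $\mu\ge0$. Put $Y_j=X_j-\lambda p_j+b$. We claim that
$$
n_jY_j\ge n_{\min}\,\mu\,(1-N_j). \tag{5}
$$
Summing (5) over $j$ proves the lemma. Fix $j$ and write $f=f_j$ and $N=N_j$.

*Case $N=0$.* Here $X_j\ge G-u$, so $Y_j\ge\mu$.

*Case $N=1$.* Let $z$ be the owned prototype and $t=d(z,\theta_j^*)$. Let $n_jc$ be the total loss of the points of $C_j^*$ assigned to $z$.

If $t>2D$, then $c\ge(1-f)u$, so $\Phi_j/n_j-c\le fu\le\chi(f)$.

If $t\le2D$, put $r=(t-D)_+$. Then $c\ge(1-f)g(r)$, and all of $C_j^*$ lies within $2D+r$ of $z$. Testing $\Phi_j$ at $\theta_j^*$ and at $z$ gives
$$\Phi_j/n_j-c\le\min\{u-(1-f)g(r),\ fg(2D+r)\}\le\chi(f).$$
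In both cases $X_j\ge fG-\chi(f)$. Hence $Y_j\ge0$, because $T_f\in K$.

*Case $N\ge2$.* From $X_j\ge fG-u$ we get
$$Y_j\ge f\mu+(1-f)\big[b-u-\lambda(1-1/N)\big].$$
The inequality $b\ge\lambda p'-e$ at $(p',e)=S_N$, multiplied by $\rho+N-1$, reads
$$\rho\big[b-u-\lambda(1-1/N)\big]+(N-1)\mu\ge0.$$
Thus $Y_j\ge-(N-1)\mu/\rho$, and (5) follows from $n_j\le\rho n_{\min}$. ∎

**Theorem 3.2 (Exact global stability).** *Let $g$ be admissible.*

*(i) For every $(D,\Delta,\rho)$-benchmark and every $\varepsilon\ge0$, a candidate with $\mathcal E\le n\varepsilon$ has $p\le\Psi(\varepsilon)$. In particular, a candidate with gap $\delta$ has*
$$p\le\Psi(\delta\,\mathsf{OPT}_n/n)\le\Psi(\delta g(D)).$$

*(ii) Suppose $g(2D)\ge2g(D)$, as holds for every convex loss. For each $\varepsilon>0$, the supremum of $p$ over all $(D,\Delta,\rho)$-benchmarks and candidates with $\mathcal E\le n\varepsilon$ equals $\Psi(\varepsilon)$. It is approached on tree metrics with fitted anchors and $\sum_j\Phi_j=ng(D)$.*

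*Proof.* Suppose $p>\Psi(\varepsilon)$. Then $K$ is disjoint from the closed quadrant $\{(p',e):p'\ge p,\ e\le\varepsilon\}$. Strict separation gives $\alpha,\beta\ge0$ with
$$\alpha p-\beta\varepsilon>\max_{(p',e)\in K}(\alpha p'-\beta e).$$
Since $T_1$ has first coordinate $1\ge p$, we must have $\beta>0$. With $\lambda=\alpha/\beta$ we obtain $\lambda p-b(\lambda)>\varepsilon\ge\mathcal E/n$, contradicting Lemma 3.1. Together with (4), this proves (i). Part (ii) is proved in Appendix A.1. ∎

### 3.3 Condition-number bound

**Corollary 3.3 (Metric condition number).** *If $\lambda_{\rm M}>0$, every candidate satisfies $\mathcal E\ge\lambda_{\rm M}np$. Hence $\mathsf{OPT}_n=\sum_j\Phi_j$, and every candidate with gap $\delta$ has*
$$p\le\kappa_{\rm M}\,\delta,\qquad\kappa_{\rm M}=g(D)/\lambda_{\rm M}.$$
*If $g$ is convex and positive on $(0,\infty)$, this constant is the smallest possible, and no finite constant is valid when $\lambda_{\rm M}\le0$. Both statements remain true among instances with $\delta_{\rm approx}=0$.*

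*Proof.* Put $\lambda=\lambda_{\rm M}$. Each $T_f$ lies in the half-plane $e\ge\lambda p'$, because $\chi(f)\le fg(3D)$. So does each $S_N$, because
$$(N-1)(G-u-\lambda)\ge(N-1)\rho(u+\lambda/2)\ge\rho u+\rho\lambda(1-1/N).$$
Thus $b(\lambda)=0$, and Lemma 3.1 and (4) give the bounds.

Now let $g$ be convex and positive, hence strictly increasing and unbounded. For each $r<D$ and all small $f$ we have $\chi(f)\ge fg(2D+r)$. So the ratio $e/p'$ at $T_f$ tends to $G-g(3D)$ as $f\to0$. At $S_2$ this ratio equals the second term in (2). It follows that $\sup_{\varepsilon>0}\Psi(\varepsilon)/\varepsilon=1/\lambda_{\rm M}$.

The instances in Theorem 3.2(ii) have $\mathsf{OPT}_n=ng(D)$, $\delta_{\rm approx}=0$ and gap $\varepsilon/g(D)$. This proves that $\kappa_{\rm M}$ is optimal.

If $\lambda_{\rm M}\le0$, increase $\Delta$ until $\lambda_{\rm M}$ is positive and arbitrarily small. The resulting instances are still $(D,\Delta,\rho)$-benchmarks for the original $\Delta$. ∎

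### 3.4 Comparison with the conditional bound

Even when the displacement is known, no additive term is needed.

**Proposition 3.4.** *If $\eta<\gamma/2$, then $\mathcal E\ge np\,[g(D+\gamma-\eta)-g(D+\eta)]$.*

*Proof.* Relabel so that $d(\hat\theta_j,\theta_j^*)\le\eta$ for all $j$. We have $\mathcal E\ge\mathcal L_n(\hat{\mathcal C},\hat\theta)-\mathcal L_n(\mathcal C^*,\hat\theta)$. Only points whose two labels differ contribute to this difference, and there are at least $np$ of them. Such a point in $C_j^*$ is within $D+\eta$ of $\hat\theta_j$ and at least $D+\gamma-\eta$ from its assigned prototype. ∎

This proposition implies (1). The bracket is at least $\Delta_g(\gamma-\eta;D)-L_g\eta$. So for $\eta<\gamma/2$ we obtain (1) without $\delta_{\rm approx}$ and with $pL_g\eta$ in place of $L_g\eta$. For $\gamma/2\le\eta<\gamma$, the right side of (1) is at least one, because $\Delta_g(\gamma-\eta;D)\le L_g(\gamma-\eta)$.

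## 4. Refined stability analysis: Euclidean geometry

In a tree, one prototype can be at distance $\Delta/2$ from arbitrarily many anchors. In Euclidean space the corresponding distance is $\Delta/\sqrt2$, although a few anchors may be closer. To handle both situations we let anchors own fractions of a prototype.

Throughout this section $\mathcal X=\Theta=\mathbb R^d$ and the anchors are fitted. We call an admissible loss *subquadratic* if it is convex, positive on $(0,\infty)$, and $v\mapsto g(\sqrt v)$ is concave. Such a loss is differentiable on $(0,\infty)$, with $g'$ nondecreasing and $g'(r)/r$ nonincreasing. The powers $r^q$ with $1\le q\le2$ and all Huber losses are subquadratic.

For the lemmas, assume that $g$ is subquadratic, $\Delta\ge15D$ and $\lambda:=\lambda_{\rm E}>0$. Rescale distances so that $D=1$, and put
$$a=\Delta/\sqrt2>10,\qquad A=a^2-2a.$$
Multiply $g$ by a positive constant so that $g(a-1)-g(1)=A$, and write $u=g(1)$. Concavity of $g(\sqrt v)$ on $[1,(a-1)^2]$ gives
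$$
g(r)-u\ge r^2-1\qquad(1\le r\le a-1). \tag{6}
$$
In these units $\lambda=(A-\rho u)/(1+\rho/2)$. With $\mu=A-\lambda$ we therefore have
$$
\mu=\rho(u+\lambda/2),\qquad\lambda\le\tfrac23A,\qquad\mu\ge\tfrac13A\ge a. \tag{7}
$$

### 4.1 Fractional ownership

Define
$$
\varphi(s)=\begin{cases}1,&0\le s\le\sqrt2-1,\\(\sqrt2-s)^2,&\sqrt2-1\le s\le1/\sqrt2,\\1-s^2,&1/\sqrt2\le s\le1,\\0,&s\ge1.\end{cases}
$$
The following inequality goes back to Blichfeldt [4]. We include a proof.

**Lemma 4.1.** *For every $z\in\mathbb R^d$, we have $\sum_j\varphi(\|z-\theta_j^*\|/a)\le1$.*

*Proof.* Let $s_0\le\dots\le s_r$ be those values of $\|z-\theta_j^*\|/a$ that are below $1$, and index their anchors accordingly. We may assume $r\ge1$. For $j\ge1$ we have $s_0+s_j\ge\sqrt2$, so $s_j\ge1/\sqrt2$ and $s_0>\sqrt2-1$.

For nonnegative weights $\omega_j$, the variance identity gives
$$
\Big(\sum_j\omega_j\Big)\sum_j\omega_j\|z-\theta_j^*\|^2\ge\sum_{i<j}\omega_i\omega_j\|\theta_i^*-\theta_j^*\|^2\ge2a^2\sum_{i<j}\omega_i\omega_j.
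$$
Take $\omega_0=\omega\ge1$ and $\omega_1=\dots=\omega_r=1$. Then
$$
\sum_{j=1}^r(1-s_j^2)\le\omega s_0^2-\frac{r(\omega-1)}{\omega+r}\le\omega s_0^2-\frac{\omega-1}{\omega+1}.
$$
Choose $\omega=1$ if $s_0\ge1/\sqrt2$, and $\omega=\sqrt2/s_0-1$ otherwise. In either case the right side equals $1-\varphi(s_0)$. ∎

### 4.2 The excess loss of one cluster

A cluster cannot lean far to one side of a fitted anchor.

**Lemma 4.2.** *For every $j$ and every unit vector $v$, we have $\sum_{i\in C_j^*}\langle x_i-\theta_j^*,v\rangle_+\le n_j/2$.*

*Proof.* Put $\xi_i=x_i-\theta_j^*$. Since the anchor is fitted, there are subgradients $\zeta_i$ of $g(\|\cdot\|)$ at $\xi_i$ with $\sum_i\zeta_i=0$. They satisfy $\|\zeta_i\|\le g'(1)$. If $\xi_i\ne0$, then $\zeta_i$ is $\xi_i$ multiplied by $g'(\|\xi_i\|)/\|\xi_i\|\ge g'(1)>0$. Hence
$$
g'(1)\sum_i\langle\xi_i,v\rangle_+\le\sum_i\langle\zeta_i,v\rangle_+=\tfrac12\sum_i|\langle\zeta_i,v\rangle|\le\tfrac12n_jg'(1).\qquad∎
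$$

**Lemma 4.3.** *Let $s\in[\sqrt2-1,1]$, $t=as$ and $\varphi=\varphi(s)$. Then*

*(a)* $t^2-2t\ge A(1-\varphi)-a\varphi$;

*(b)* $t^2-t-1\ge A(1-\varphi)$;

*(c)* $t^2-3t\ge\frac23A(1-\varphi)$.

*Proof.* On this interval, $1-\varphi=s^2-(1-\sqrt2s)_+^2\le s^2$.

(a) Since $2s\le1+s^2$, we have $t^2-2t\ge As^2-a(1-s^2)\ge A(1-\varphi)-a\varphi$.

(b) The difference of the two sides is $a(2s^2-s)+A(1-\sqrt2s)_+^2-1$. For $s\ge1/\sqrt2$ it is at least $a(1-1/\sqrt2)-1>0$. For $s<1/\sqrt2$, the bounds $A\ge8a$ and $(1+16\sqrt2)^2<560$ show that it is at least
$$a\big[18s^2-(1+16\sqrt2)s+8\big]-1\ge\tfrac29a-1>0.$$

(c) After division by $a$, the difference is $as^2-3s-\frac23(a-2)(1-\varphi)$. This increases with $a$, so it suffices to take $a=10$. For $s\ge1/\sqrt2$ it equals $\frac{14}3s^2-3s>0$. For $s<1/\sqrt2$ it equals
$$\tfrac13\big[46s^2-(9+32\sqrt2)s+16\big].$$
The quadratic in brackets has discriminant $576\sqrt2-815$. This is negative, since $2\cdot576^2=663552<664225=815^2$. ∎

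For a candidate $(\hat{\mathcal C},\hat\theta)$, define
$$
q_{jl}=\frac{|C_j^*\cap\hat C_l|}{n_j},\qquad\varphi_{jl}=\varphi\Big(\frac{\|\hat\theta_l-\theta_j^*\|}{a}\Big),\qquad N_j=\sum_l\varphi_{jl},\qquad y_j=\sum_lq_{jl}\varphi_{jl}.
$$
Thus $N_j$ is now the fractional number of prototypes owned by anchor $j$. By Lemma 4.1, $\sum_jN_j\le k$.

**Lemma 4.4.** *For each $j$,*
$$
X_j\ge\lambda(1-y_j)+\mu(1-N_j)_+-u(N_j-1)_+.
$$

*Proof.* Fix $j$ and drop it from $X,q,\varphi,N,y$. Call prototype $l$ *near* if $\varphi_l=1$, and *far* otherwise. For a far prototype put $t_l=\min\{\|\hat\theta_l-\theta_j^*\|,a\}$. Then $4<(\sqrt2-1)a<t_l\le a$ and $\varphi_l=\varphi(t_l/a)$.

*Case 1: $N<1$.* All prototypes are far. Let
$$c_l=\frac1{n_j}\sum_{i\in C_j^*\cap\hat C_l}\big[g(\|x_i-\hat\theta_l\|)-u\big],$$
so that $X\ge\sum_lc_l$. We claim that
$$
c_l\ge Aq_l(1-\varphi_l)-\mu\varphi_l(1-q_l). \tag{8}
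$$
Summing (8) gives $X\ge A(1-y)-\mu(N-y)=\lambda(1-y)+\mu(1-N)$, as required.

The claim is clear if $q_l=0$, so let $q=q_l>0$ and $t=t_l$. Let $v$ be the unit vector from $\theta_j^*$ towards $\hat\theta_l$. Then
$$\|x_i-\hat\theta_l\|\ge t-\langle x_i-\theta_j^*,v\rangle_+.$$
By Lemma 4.2, the mean of these distances over $C_j^*\cap\hat C_l$ is at least $t-\beta$, where $\beta=\min\{1,1/(2q)\}$. Jensen's inequality gives $c_l\ge q[g(t-\beta)-u]$.

If $t-\beta>a-1$, then $c_l\ge qA$ and (8) holds. Otherwise (6) applies. Using $1/(4q)\ge1-q$, we obtain
$$
c_l\ge q\big[(t-\beta)^2-1\big]\ge\begin{cases}q(t^2-2t),&q\le1/2,\\qt^2-t+1-2q,&q\ge1/2.\end{cases}
$$
The last expression is continuous and piecewise linear in $q$, while the right side of (8) is linear in $q$. So it suffices to compare them at $q=0,\frac12,1$. The comparison is immediate at $0$. At $\frac12$ it follows from Lemma 4.3(a) and $\mu\ge a$. At $1$ it is Lemma 4.3(b).

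*Case 2: $N\ge1$.* For a far prototype, convexity gives $g(2)-u\le[g(t_l-1)-u]/(t_l-2)$. By (6), Lemma 4.3(c) and (7),
$$
g(t_l-1)-g(2)\ge\frac{t_l-3}{t_l-2}\,\big[g(t_l-1)-u\big]\ge t_l(t_l-3)\ge\lambda(1-\varphi_l).
$$
Since $1-y=\sum_{l\text{ far}}q_l(1-\varphi_l)$, it follows that
$$
R:=\sum_{l\text{ far}}q_l\big[g(t_l-1)-g(2)\big]\ge\lambda(1-y).
$$
It remains to show $X\ge R-u(N-1)$. A point of $C_j^*$ assigned to a far prototype $l$ has loss at least $g(t_l-1)$.

- If there is no near prototype, then $X\ge R$, because $\Phi_j/n_j\le u\le g(2)$.
- If there is exactly one near prototype $z$, let $z'$ be its projection onto the closed unit ball around $\theta_j^*$. Every point of $C_j^*$ satisfies $\|x_i-z'\|\le\min\{\|x_i-z\|,2\}$. Testing $\Phi_j$ at $z'$ gives $X\ge R$.
- If there are at least two near prototypes, then $N\ge2$ and $X\ge R-u\ge R-u(N-1)$. ∎

### 4.3 The exact condition number

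**Theorem 4.5 (Exact Euclidean stability).** *Let $g$ be subquadratic and $\Delta\ge15D$. Consider $(D,\Delta,\rho)$-benchmarks in $\mathbb R^d$ with fitted anchors, and let $\lambda_{\rm E}$ be given by (3).*

*(i) If $\lambda_{\rm E}>0$, every candidate satisfies $\mathcal E\ge\lambda_{\rm E}np$. Hence the benchmark is the unique optimal partition up to labels, and every candidate with gap $\delta$ has*
$$p\le\frac{\delta\,\mathsf{OPT}_n}{n\lambda_{\rm E}}\le\kappa_{\rm E}\,\delta,\qquad\kappa_{\rm E}=g(D)/\lambda_{\rm E}.$$

*(ii) If $\lambda_{\rm E}>0$ and $0<\kappa_{\rm E}\delta\le1/2$, the supremum of $p$ over all such benchmarks, all $n,k,d$, and all candidates with gap $\delta$ equals $\kappa_{\rm E}\delta$.*

*(iii) If $\lambda_{\rm E}\le0$, there is no finite $C$ for which $p\le C(\delta+\delta_{\rm approx})$ holds on this class.*

*Proof.* We use the normalization above and build a fractional matching $(w_{jl})$ from the shares $\varphi_{jl}$.

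If $N_j\le1$, put $w_{jl}=\varphi_{jl}$. If $N_j>1$, keep $w_{jl}=\varphi_{jl}$ at one index $l$ maximizing $q_{jl}$, and scale the other entries down until the row sums to $1$. This removes total weight $N_j-1$, all of it at indices with $q_{jl}\le1/2$. In both cases,
$$
p_j:=1-\sum_lw_{jl}q_{jl}\le1-y_j+\tfrac12(N_j-1)_+.
$$
The row sums of $w$ are at most $1$, and so are its column sums by Lemma 4.1. Hence $w$ is entrywise dominated by a doubly stochastic matrix. By Birkhoff's theorem that matrix is an average of permutation matrices, so $np\le\sum_jn_jp_j$.

Lemma 4.4, the bounds $n_{\min}\le n_j\le\rho n_{\min}$, and (7) now give
$$
n_j(X_j-\lambda p_j)\ge n_j\mu(1-N_j)_+-n_j(u+\lambda/2)(N_j-1)_+\ge n_{\min}\mu(1-N_j).
$$
Summing over $j$ yields
$$\mathcal E-\lambda np\ge n_{\min}\mu\Big(k-\sum_jN_j\Big)\ge0.$$
With (4), this proves (i). Parts (ii) and (iii) are proved in Appendix A.2. ∎

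**Remark 4.6.** Some lower bound on $\Delta/D$ is necessary. Take $g(r)=r^2$ and the clusters $\{4j-1,4j+1\}\subset\mathbb R$ for $j\in[k]$. Then $D=1$, $\Delta=4$, $\rho=1$ and $\lambda_{\rm E}>0$. Group the points from left to right into one singleton, $k-2$ pairs and one triple, each served by its mean. This candidate has $\mathcal E=4$ but misclassifies at least $k-1$ points.

## 5. Examples

### 5.1 Condition numbers for common objectives

Theorem 4.5 gives the following values, provided the denominators are positive.

| Objective | Exact constant $\kappa_{\rm E}$ |
|---|---|
| $k$-means | $\dfrac{(2+\rho)D^2}{\Delta^2-2\sqrt2\,\Delta D-2\rho D^2}$ |
| $k$-median | $\dfrac{(2+\rho)D}{\sqrt2\,\Delta-2(2+\rho)D}$ |
| Huber, with threshold $\tau\in[D,\Delta/\sqrt2-D]$ | $\dfrac{(1+\rho/2)D^2}{\sqrt2\,\tau\Delta-2\tau D-\tau^2-(1+\rho)D^2}$ |

The quantity $\kappa$ of [11] equals $(D/\gamma)^2$ for $k$-means and $D/\gamma$ for $k$-median. As $\Delta/D\to\infty$, the ratio $\kappa_{\rm E}/\kappa$ tends to $2+\rho$ and $(2+\rho)/\sqrt2$, respectively. So $\kappa$ has the right order in $\Delta/D$. However, deleting $\eta$ from (1) gives a false statement, even for equal cluster sizes.

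### 5.2 Phase transition for metric $k$-median

Let $g(r)=r$ and $\rho=1$. For $f\le1/2$ the maximum defining $\chi(f)$ is attained at $r=D(1-2f)$, which gives
$$T_f=\big(f,\ (\Delta/2-4D)f+2Df^2\big).$$
The behaviour at small excess loss changes at $\Delta=8D$.

- For $\Delta>8D$, the worst-case error is of order $\varepsilon$, with $\lambda_{\rm M}=\min\{\Delta/2-4D,\ \Delta/3-2D\}$.
- For $\Delta=8D$, the points above lie on the parabola $e=2Dp'^2$, and all other generating points satisfy $e\ge\frac23Dp'$. Hence $\Psi(\varepsilon)=\sqrt{\varepsilon/(2D)}$ for small $\varepsilon$.
- For $6D\le\Delta<8D$, there is an error floor: $\Psi(0)\ge(8D-\Delta)/(4D)$.

## 6. Extensions and diagnostics

### 6.1 Data without a global margin

The radius $D$ need not cover every point. Suppose only that the anchors are $\Delta$ apart, and let $r_i$ be the distance from $x_i$ to its own anchor. Choose $D<\Delta/2$ and put $O=\{i:r_i>D\}$.

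**Corollary 6.1.** *Suppose the cores $C_j^*\setminus O$ are nonempty and have size ratio at most $\rho$, and that $\lambda_{\rm M}>0$. Then every candidate with gap $\delta$ satisfies*
$$
p\le\frac{\delta\,\mathsf{OPT}_n}{n\lambda_{\rm M}}+\frac1n\sum_{i\in O}\Big(1+\frac{g(r_i+2D)}{\lambda_{\rm M}}\Big).
$$

*Proof.* Let $\Phi_j'$ be the optimal one-prototype cost of the $j$th core. A prototype farther than $2D$ from $\theta_j^*$ serves no point of this core better than $\theta_j^*$ does. So the infimum defining $\Phi'_j$ may be restricted to prototypes within $2D$ of the anchor. Therefore
$$\mathsf{OPT}_n\le\sum_j\Phi_j'+\sum_{i\in O}g(r_i+2D).$$
The candidate restricted to the cores thus has excess loss at most $\delta\,\mathsf{OPT}_n+\sum_{i\in O}g(r_i+2D)$. Apply Corollary 3.3 to the cores, and count every point of $O$ as an error. ∎

### 6.2 Certificates from observable quantities

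The benchmark may be the output of an algorithm, with its prototypes refitted to its clusters. Then $D$, $\Delta$ and $\rho$ can be read from the data. If they satisfy the hypotheses of Corollary 3.3 or Theorem 4.5(i), the output is globally optimal. Every solution costing at most $1+\delta$ times as much then differs from it on at most a fraction $\kappa_{\rm M}\delta$ or $\kappa_{\rm E}\delta$ of the points, respectively. No estimate of $\mathsf{OPT}_n$ is needed.

## 7. Discussion

The condition-number principle holds without any information on the location of the candidate prototypes. Its exact constant reflects the possibility of moving a prototype from a small cluster to a large one, which a bound on the displacement rules out in advance.

Our sharpness statements have three limits. First, they are uniform in $k$ and $d$, and smaller constants may hold when either is fixed. Second, when $\lambda_{\rm M}<0$ the benchmark need not be optimal, so Theorem 3.2(ii) concerns the excess over the benchmark and not the gap to the optimum. Third, the constant $15$ in Theorem 4.5 is not optimized. Below it, Theorem 3.2 still applies to Euclidean data, but we have not determined the exact Euclidean constant.

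## Appendix A. Tightness and worst-case constructions

### A.1 Proof of Theorem 3.2(ii): A tree with one hub

If $\gamma\le2D$, then $G\le u$, and the point $T_1$ shows that $\Psi\equiv1$. Instances with margin $2D$ are also benchmarks for every smaller $\Delta$. We may therefore assume $\gamma\ge2D$.

*Step 1: The clusters.* Join every anchor to a common hub by its own segment of length $\Delta/2$. Call the point of this segment at distance $D$ from the anchor its *gate*. Fix a large integer $m$, divisible as needed. We use three types of cluster.

- A *small cluster* has $m$ points at its gate. The candidate assigns them to the hub.
- An *$N$-split cluster* has $N$ leaves attached to its anchor by edges of length $D$, with $\lfloor\rho m/N\rfloor$ points at each leaf. The candidate serves each leaf by a prototype at that leaf. With $N$ dividing $m$, the size lies in $[m,\rho m]$.
- An *$f$-transfer cluster*, for rational $f$, has $fm$ points at its gate, assigned to the hub. Its other $(1-f)m$ points lie at distance $D$ from the anchor along a new branch. They are assigned to a prototype $z$ lying a distance $r$ farther along that branch.

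In the last type, $r$ is the smallest number in $[0,D]$ satisfying
$$
fg(2D+r)\ge u-(1-f)g(r). \tag{9}
$$
Such a number exists, since $r=D$ satisfies (9). Both sides are continuous in $r$, the left side is nondecreasing, and the right side is nonincreasing. Hence $\chi(f)=u-(1-f)g(r)$.

Let $\Theta$ consist of the hub, the anchors and the other candidate prototypes.

*Step 2: The anchors are fitted.* Each anchor serves its cluster at average loss $u$. The hub, and every prototype reached through it, is at least $\gamma/2\ge D$ from all points of the cluster. A leaf of a split cluster has average loss $(1-1/N)g(2D)\ge u$. The prototype $z$ of a transfer cluster has average loss at least $u$, by (9). Hence $\Phi_j=n_ju$ for every $j$.

*Step 3: Assembling an instance.* An $S_N$-block consists of one $N$-split cluster and $N-1$ small clusters. A $T_f$-block is one $f$-transfer cluster. Apart from the hub, each block uses as many prototypes as it has clusters. Take any collection of blocks and add one small cluster to account for the hub.

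A permutation can match the hub with only one cluster, so all but at most $m$ of the points assigned to the hub are misclassified. At most a fraction $1/N$ of an $N$-split cluster is classified correctly. Up to rounding and these $m$ points, the error and excess loss per point of each block are therefore given by $S_N$ or $T_f$.

Let $m$ and the number of blocks grow, with prescribed proportions of points in each kind of block. Then $(p,\mathcal E/n)$ approaches any chosen point of $K$.

Finally, choose $(\Psi(\varepsilon),e)\in K$ with $e\le\varepsilon$, and multiply it by a factor slightly below $1$. The new point lies in $K$, and its second coordinate is strictly below $\varepsilon$. Approximating it, and letting the factor tend to $1$, completes the proof. ∎

### A.2 Proof of Theorem 4.5(ii) and (iii): The edges of a cube

We work in the original units, with $a=\Delta/\sqrt2$.

*Step 1: The benchmark.* The cube $[0,2a]^d$, with $d\ge3$, has $V=2^d$ vertices and $W=d2^{d-1}$ edges. Put an anchor at the midpoint of each edge. Two distinct midpoints differ either by $2a$ in some coordinate or by $a$ in two coordinates. So they are at least $\Delta$ apart.

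Let $m$ be even. On each edge, place $m/2$ points at distance $D$ on either side of the anchor. Far from the cube and from one another, add $W-V$ large clusters of size $M=2\lfloor\rho m/2\rfloor$. Each consists of two equal point masses at distance $D$ on opposite sides of its anchor.

By symmetry and convexity all anchors are fitted, and $\sum_j\Phi_j=ng(D)$. The number of clusters is $k=2W-V$.

*Step 2: The candidate.* Put prototypes at the $V$ vertices and at the $2(W-V)$ point masses of the large clusters. This uses exactly $k$ prototypes. Assign each point to its nearest prototype. Points on the cube then have loss $g(a-D)$ and the others have loss zero, so
$$\mathcal E=Wm\,[g(a-D)-g(D)]-(W-V)M\,g(D).$$
A vertex receives at most $m/2$ points from any one benchmark cluster, and every large cluster is cut in half. Thus
$$np\ge(W-V/2)\,m+(W-V)M/2.$$
Let $d,m\to\infty$, so that $V/W\to0$ and $M/m\to\rho$. With $p_0=(1+\rho/2)/(1+\rho)>1/2$, we obtain
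$$\liminf p\ge p_0,\qquad\mathcal E/n\to\lambda_{\rm E}\,p_0.$$

*Step 3: Adjusting the gap.* Add further distant clusters of size $m$, of the same symmetric form, each served by a prototype at its own anchor. They increase $n$ but change neither $\mathcal E$ nor the lower bound on $np$. For every $p'\in(0,p_0]$ we thus obtain instances with $\liminf p\ge p'$ and $\mathcal E/n\to\lambda_{\rm E}p'$.

By part (i), these instances have $\mathsf{OPT}_n=ng(D)$ and $\delta_{\rm approx}=0$. So $\mathcal E/\mathsf{OPT}_n\to p'/\kappa_{\rm E}$. Letting $p'$ increase to $\kappa_{\rm E}\delta$ proves (ii).

For (iii), increase $\Delta$ until $\lambda_{\rm E}$ is positive and arbitrarily small, and apply (ii). The resulting instances belong to the original class. ∎
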